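# Exact asymptotics of bandit processes with geometric responses and a large information bank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the Bayesian bandit process with one known arm and one arm with delayed geometric survival times. As the number $r$ of living patients on the unknown arm grows, the advantage of that arm approaches its myopic value. For every summable discount sequence we show that the difference is $O(r^{-3/2})$, uniformly over priors with finite expected survival time, and that no better uniform exponent is possible. When the prior has a positive, continuously differentiable density near the indifference point, we determine the difference up to $o(r^{-2})$. Its leading coefficient is explicit and in general oscillates with $r$. Corresponding expansions of the break-even values are derived.

*MSC:* 62L05; 62L15

*Keywords:* Bandit processes; Break-even value; Delayed responses; Geometric survival time; Value of information

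## 1. Introduction

Eick (1988) introduced a bandit model for clinical trials in which patients must be treated while earlier patients are still under observation. Its break-even values were studied by Wang (2000, 2002). For other Bayesian models with delayed responses, Hardwick et al. (2006) compute optimal designs and Caro and Yoo (2010) prove indexability.

One patient arrives at each of the times $0,1,2,\ldots$ and receives treatment $x$ or $y$. The mean survival time on $y$ is a known number $k>1$. On $x$, survival is geometric with an unknown parameter $\theta$. The aim is to maximize the expected discounted sum of survival times. When many patients are alive on $x$, information about $\theta$ will arrive whichever treatment is chosen, so there is little reason to experiment. The main theorem of Wang (2002) says that, for a fixed finite horizon, the incentive to experiment tends to zero as the number $r$ of these patients increases. To our knowledge no rate has been given.

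This paper determines the size of that incentive, for all summable discount sequences and hence also for infinite horizons. Theorem 1 gives a nonasymptotic bound of order $r^{-3/2}$, valid for all priors with finite expected survival time, and shows that this uniform order is best possible. Theorem 2 gives the exact term of order $r^{-2}$ for priors with a smooth positive density near the indifference point. The corollaries transfer these results to the break-even values.

The incentive is the value of one more observation, a quantity with a long history in nonsequential problems. Raiffa and Schlaifer (1961) study the value of binomial samples. Moscarini and Smith (2002) obtain exponential decay of the marginal value when there are finitely many parameter values. Le Cam (1974) and Mammen (1986) bound the deficiency due to additional observations; Mammen's order $1/r$ for one observation applies to arbitrary bounded losses. Lattice oscillations in binomial expansions are also familiar (Brown et al., 2002).

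We borrow from sample amplification (Axelrod et al., 2020, 2022) the device of hiding an artificial observation among real ones. Here it has to be done in real time, and its error has to be weighted by the loss of an optimal strategy. That weighting gives rates faster than $1/r$.

Section 2 describes the model and the earlier results. Section 3 contains our results and their proofs.

## 2. The model and earlier results

Given $\theta\in(0,1)$, survival times on $x$ are independent with probabilities $p_\theta(j)=\theta^{j-1}(1-\theta)$, $j\geq1$. Thus in period $t$, the interval $(t-1,t]$, each living patient on $x$ undergoes a Bernoulli trial with success probability $\theta$, and the outcome is seen at time $t$. The patient treated at time $t$ has weight $\alpha_{t+1}$. The sequence $D=(\alpha_1,\alpha_2,\ldots)$ is nonnegative and summable, and $D_n=(\alpha_1,\ldots,\alpha_n,0,\ldots)$.

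After $s$ successes and $f$ failures, a prior $\mu$ becomes $\nu=(s,f)\mu$, which is proportional to $\theta^s(1-\theta)^f\mu(d\theta)$. We always assume that the expected survival time $E(X|\nu)=\int(1-\theta)^{-1}d\nu$ is finite. The state is $(\nu,r,D)$, where $r$, the size of the information bank, counts the living patients on $x$. The number of them who survive a period is a $\nu$-mixture of binomials.

Let $\Delta(\nu,r,D)$ be the worth of starting with $x$ minus the worth of starting with $y$, both followed by an optimal continuation. Then $\Delta(\nu,r,D_1)=\alpha_1\{E(X|\nu)-k\}$, and the incentive to experiment is
$$\Gamma(\nu,r,D)=\Delta(\nu,r,D)-\Delta(\nu,r,D_1).$$

Eick (1988) proves that $\Delta$ is monotone in $s$, $f$ and $k$ if $\alpha_i\geq\sum_{j>i}\alpha_j$ for all $i$. Write $s_n^*(r,f)$ for a root in $s$ of $\Delta((s,f)\mu,r,D_n)=0$. For geometric discounting under Eick's condition, Wang (2000) shows that $s_n^*(0,f)$ is nonincreasing in $n$, and Wang (2002) conjectures the same for $r>0$. Under these assumptions and further conditions on the prior, Theorem 1 and Corollary 1 of Wang (2002) state that, for each fixed $n$,
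$$\lim_{r\to\infty}\Gamma(\nu,r,D_n)=0,\qquad \lim_{r\to\infty}s_n^*(r,f)=s_1^*(0,f).$$
The first limit had been observed without proof by Eick. Our proofs use neither these results nor Eick's condition.

It is convenient to work with losses. Put
$$\theta_0=1-\frac1k,\qquad v=\theta_0(1-\theta_0),\qquad h(\theta)=\frac1{1-\theta}-k=\frac{k(\theta-\theta_0)}{1-\theta},\qquad A_n=\sum_{t>n}\alpha_{t+1}.$$
We call $\theta_0$ the indifference point. The *$\rho$-trial* is the problem of allocating at times $1,2,\ldots$ when $\rho$ *initial patients* on $x$ enter period 1. The loss after time $n$ is
$$L_n=|h(\theta)|\sum_{t>n}\alpha_{t+1}\mathbf 1\{\text{the treatment given at time }t\text{ has the smaller mean}\}.$$
Let $R_\rho=R_\rho(\nu,D)$ be the minimum of $EL_0$. By dynamic programming, it is attained by a strategy that depends only on the current state, and independent randomization does not lower it. We write $E_\theta$ for expectation given $\theta$, and $E$ when $\theta$ has distribution $\nu$.

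Starting with $x$ leads to the $(r+1)$-trial, and starting with $y$ leads to the $r$-trial. A patient can be ignored, and either treatment can be used forever. Hence
$$0\leq\Gamma(\nu,r,D)=R_r-R_{r+1}\leq A_0\min\{Eh^+,Eh^-\}.\tag{1}$$

The *simple rule* uses $x$ forever if the fraction of initial patients surviving period 1 exceeds $\theta_0$, and $y$ forever otherwise. By Hoeffding's (1963) inequality it gives
$$R_\rho\leq A_0\int|h(\theta)|e^{-2\rho(\theta-\theta_0)^2}d\nu.\tag{2}$$

We need one variant of that inequality. Let $u$ be the fraction of successes in $\rho$ Bernoulli trials, and fix $\varepsilon>0$. Let $H$ be an event on which $|u-\theta|\geq\varepsilon$ and, if $\theta>\theta_0$, also $u<1$. Then for $\rho\geq\rho_0(\varepsilon)$,
$$|h(\theta)|P_\theta(H)\leq k^2|\theta-\theta_0|e^{-\rho\varepsilon^2}.\tag{3}$$
For $\theta\leq\theta_0$ this follows from $|h|\leq k^2|\theta-\theta_0|$. For $\theta>\theta_0$, sum over the position of a failure and apply Hoeffding's inequality to the other trials. This gives $P_\theta(H)\leq2\rho(1-\theta)\exp\{-2(\rho-1)(\varepsilon-1/\rho)^2\}$, and the factor $1-\theta$ cancels the pole of $h$.

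## 3. Asymptotic structures for large information banks

We first bound $\Gamma$ for an arbitrary prior. The bound is then used to show that early allocations are essentially myopic and that late allocations contribute little. This leads to the exact expansion.

Choose $\delta>0$, depending only on $k$, such that $I=[\theta_0-3\delta,\theta_0+3\delta]\subset(0,1)$ and $(\theta_0+3\delta)^2<\theta_0-3\delta$. Put $c=\delta^2/8$ and
$$J_r(\nu)=\int|\theta-\theta_0|e^{-cr(\theta-\theta_0)^2}d\nu.$$
The letter $C$ denotes constants that depend only on $k$.

**Lemma 1.** *Let $n\geq0$ and $r\geq r_0(k)$. Let $\pi$ be a strategy for the $(r+1)$-trial that is symmetric in the initial patients and optimal from time $n+1$ on. There is a randomized strategy $\tilde\pi$ for the $r$-trial which, up to time $n$, applies $\pi$ to the real patients and one fictitious initial patient, and which satisfies*
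$$E_{\tilde\pi}L_n\leq E_\pi L_n+CA_nJ_r(\nu)/r.$$

**Proof.** Let $X_1,\ldots,X_r$ be the remaining lifetimes of the initial patients, and let $u$ be the fraction who survive period 1. At time 1 draw a fictitious lifetime $X_{r+1}$ from $p_u$, taking it to be infinite if $u=1$. Reveal it to $\pi$ period by period. Let $\hat\theta$ be the fraction of all $r+1$ patients who survive period 1, so that $|\hat\theta-u|\leq1/(r+1)$. Let $G=\{|\hat\theta-\theta_0|\leq\delta\}$.

On $G$, the strategy $\tilde\pi$ follows $\pi$ forever. Off $G$, it follows $\pi$ up to time $n$, and afterwards uses $x$ if $\hat\theta>\theta_0$ and $y$ otherwise.

Suppose that $L_n>0$ and that either $G$ fails or $\theta\notin I$. Then $|u-\theta|\geq\delta/2$, and $u<1$ if $\theta>\theta_0$. By (3), these cases contribute at most
$$k^2A_ne^{-r\delta^2/4}\int|\theta-\theta_0|\,d\nu\leq CA_nJ_r(\nu)/r$$
to $E_{\tilde\pi}L_n$.

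Now let $\theta\in I$. In the rest of the proof, expectations without the subscript $\tilde\pi$ refer to $\pi$ in the genuine $(r+1)$-trial. The simulated lifetimes have density $p_u(X_{r+1})/p_\theta(X_{r+1})$ on $G$ relative to genuine ones. Since $L_n\mathbf 1_G$ is symmetric in $X_1,\ldots,X_{r+1}$,
$$E_{\theta,\tilde\pi}[L_n;G]=E_\theta[\Lambda L_n;G],\qquad \Lambda=\frac1{r+1}\sum_{i=1}^{r+1}\frac{p_{u_i}(X_i)}{p_\theta(X_i)},$$
where $u_i$ is the fraction surviving period 1 among the initial patients other than $i$.

Condition on the set of survivors of period 1, of size $j=(r+1)\hat\theta$. A death contributes $(1-j/r)/(1-\theta)$ to the sum. A survivor contributes $(w/\theta)\,p_w(X_i-1)/p_\theta(X_i-1)$, where $w=(j-1)/r$. The variables $X_i-1$ of the survivors are independent with law $p_\theta$. On $G$ we have $w\in I$, so $w^2<\theta$. Summing geometric series gives
$$E_\theta(\Lambda\mid\hat\theta)=1+\frac{(\hat\theta-\theta)^2-\hat\theta(1-\hat\theta)/r}{\theta(1-\theta)},\qquad
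\operatorname{Var}_\theta(\Lambda\mid\hat\theta)=\frac{j}{(r+1)^2}\,\frac{w^2}{\theta^2}\,\frac{(w-\theta)^2}{(1-\theta)(\theta-w^2)}.$$
With $\xi=r(\hat\theta-\theta)^2$, it follows that on $G$,
$$E_\theta\{(\Lambda-1)^2\mid\hat\theta\}\leq C(1+\xi^2)/r^2.\tag{4}$$
Also $P_\theta(\xi>z)\leq2e^{-2z}$, so $E_\theta e^\xi\leq3$.

Let $W=\exp\{r(\hat\theta-\theta_0)^2\}$. Since $\Lambda\leq1+W/r+r(\Lambda-1)^2/W$ and $L_n\leq A_n|h|$,
$$\int_IE_\theta[\Lambda L_n;G]\,d\nu\leq EL_n+\frac1rE[WL_n;G]+rA_n\int_I|h|\,E_\theta\Big[\frac{(\Lambda-1)^2}{W};G\Big]d\nu.\tag{5}$$

Consider the middle term. The variable $W\mathbf 1_G$ is known at time $n+1$. From then on $\pi$ is conditionally optimal, so it does at least as well as the simple rule. Therefore
$$E[WL_n;G]\leq A_n\int|h|\,E_\theta\big[W;\ G,\ (\hat\theta-\theta_0)(\theta-\theta_0)\leq0\big]\,d\nu.$$
For $\theta\in I$, on the event shown, $W\leq e^\xi e^{-r(\theta-\theta_0)^2}$, and $|h|\leq C|\theta-\theta_0|$. For $\theta\notin I$, on the same event, $W\leq e^{r\delta^2}$, $|\hat\theta-\theta|\geq3\delta$ and $\hat\theta<1$, so (3) applies with $\varepsilon=3\delta$. Thus $E[WL_n;G]\leq CA_nJ_r(\nu)$.

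For the last term, the inequality $(\hat\theta-\theta_0)^2\geq(\theta-\theta_0)^2/2-(\hat\theta-\theta)^2$ gives
$$W^{-1}\leq W^{-1/2}\leq e^{\xi/2}e^{-r(\theta-\theta_0)^2/4}.$$
By (4), the last term of (5) is also at most $CA_nJ_r(\nu)/r$. □

Our first result holds for every bank size and does not depend on the horizon.

**Theorem 1.** *For every $\nu$ with $E(X|\nu)<\infty$, every summable $D$ and every $r\geq1$,*
$$0\leq\Delta(\nu,r,D)-\Delta(\nu,r,D_1)\leq\frac{CA_0}{r}J_r(\nu)\leq\frac{C'A_0}{r^{3/2}}.$$
*Conversely, for every summable $D$,*
$$\limsup_{r\to\infty}\,r^{3/2}\sup_\nu\Gamma(\nu,r,D)\geq c'A_0.$$
*The positive constants $C$, $C'$ and $c'$ depend only on $k$.*

**Proof.** For $r\geq r_0$, use (1) and Lemma 1 with $n=0$. For $r<r_0$, use (1) and $h^-\leq k^2|\theta-\theta_0|$. The last upper bound follows from $\sup_{z\geq0}ze^{-crz^2}\leq(cr)^{-1/2}$.

For the converse, let $\nu$ put equal masses at $\theta_\pm=\theta_0\pm r^{-1/2}$, so that $|h(\theta_\pm)|\sim k^2r^{-1/2}$. The Hellinger affinity of $p_{\theta_+}$ and $p_{\theta_-}$ is
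$$\frac{\sqrt{(1-\theta_+)(1-\theta_-)}}{1-\sqrt{\theta_+\theta_-}}=1-O(1/r).$$
In the $r$-trial, an allocation at time $t\leq r$ depends on at most $2r$ lifetimes. The two error probabilities of any test sum to at least half the squared affinity of the two laws. Hence $R_r\geq c_1A_0r^{-1/2}$ for large $r$, with $c_1=c_1(k)>0$.

By (2), $R_{\ell r}\leq2k^2A_0e^{-2\ell}r^{-1/2}$ for large $r$. Fix an integer $\ell\geq2$ with $2k^2e^{-2\ell}\leq c_1/2$. By (1),
$$\sum_{\rho=r}^{\ell r-1}\Gamma(\nu,\rho,D)\geq\tfrac12c_1A_0r^{-1/2}.$$
So some $\rho\geq r$ satisfies $\Gamma(\nu,\rho,D)\geq c_1A_0\rho^{-3/2}/(2\ell)$. □

For each fixed prior, dominated convergence improves the bound to $o(r^{-3/2})$. The bound is exponentially small if $\theta_0$ lies outside the support of $\nu$, and it is $O(r^{-2})$ if $\nu$ has a bounded density near $\theta_0$. To find the coefficient of $r^{-2}$, we assume the following in Lemmas 2–4.

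**Condition S.** Near $\theta_0$, the distribution $\nu$ has a continuously differentiable density $g$, and $g(\theta_0)>0$.

Every beta distribution satisfies this condition. Define
$$\gamma=1-\theta_0+v\,\frac{g'(\theta_0)}{g(\theta_0)},\qquad\kappa=k^2g(\theta_0)\sqrt{2\pi v}.$$
Let $T$ be the function of period 1 given by
$$T(w)=\min(w,\theta_0)-\theta_0w,\qquad0\leq w\leq1.$$

The *score* of a set of $N$ Bernoulli trials is the number of successes minus $\theta_0N$. A history with $N$ trials and score $z$ has likelihood ratio
$$\lambda_{N,z}(\theta)=\Big(\frac\theta{\theta_0}\Big)^{\theta_0N+z}\Big(\frac{1-\theta}{1-\theta_0}\Big)^{(1-\theta_0)N-z}$$
relative to $\theta_0$, whatever the strategy. Put $\Phi_N(z)=\int\lambda_{N,z}\,d\nu$ and $\Psi_N(z)=\int h\lambda_{N,z}\,d\nu$.

**Lemma 2.** *As $N\to\infty$, uniformly for bounded $z$,*
$$\Phi_N(z)=g(\theta_0)\sqrt{2\pi v/N}\,\{1+o(1)\},\qquad\Psi_N(z)=\kappa N^{-3/2}\{z+\gamma+o(1)\}.$$
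*For large $N$ and all admissible $z$ with $|z|\geq|\gamma|+1$, the ratio $\Psi_N(z)/\Phi_N(z)$ has the sign of $z$ and absolute value at least $k^2/(2N)$.*

**Proof.** The function $\lambda=\lambda_{N,z}$ is log-concave with mode $\theta_0+z/N$. It is exponentially small outside a fixed small interval around $\theta_0$. On that interval, Laplace's method gives
$$\int b\lambda\,d\theta=\sqrt{2\pi v/N}\,\{b(\theta_0)+o(1)\}$$
for every continuous $b$, uniformly for bounded $z$. This proves the first formula.

Next, $N(\theta-\theta_0)\lambda=z\lambda-\theta(1-\theta)\lambda'$. Integrating by parts on the same interval gives, up to exponentially small terms,
$$N\Psi_N(z)=k\int\Big\{\frac{zg(\theta)}{1-\theta}+(\theta g(\theta))'\Big\}\lambda\,d\theta.$$
At $\theta_0$ the expression in braces equals $kg(\theta_0)(z+\gamma)$. This proves the second formula.

Finally, $\Psi_N/\Phi_N$ is the posterior mean of the increasing function $h$. It is nondecreasing in $z$ by the monotone likelihood ratio property. Apply the two formulas at $z=\pm(|\gamma|+1)$. □

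Let $\mathcal F_t$ be the information available at time $t$, including any randomization. Let $N_t$ and $Z_t$ be the number and the score of all Bernoulli trials observed by then. Let $B_t$ be the number of patients alive on $x$ just before the allocation at time $t$. Write $P_0$ and $E_0$ for $\theta=\theta_0$. On $\mathcal F_t$, the measure $P$ has density $\Phi_{N_t}(Z_t)$ relative to $P_0$. So $M_t=E\{h(\theta)\mid\mathcal F_t\}$ satisfies
$$M_t=\Psi_{N_t}(Z_t)/\Phi_{N_t}(Z_t),\qquad EM_t^+=E_0\Psi_{N_t}(Z_t)^+.\tag{6}$$

Fix $n\geq1$. From now on, constants implied by $O(\cdot)$ may depend on $n$, $\nu$ and $D$. In the $\rho$-trial with $1\leq t\leq n$, we have $\rho\leq N_t\leq n(\rho+n)$. The number of initial patients alive at time $t$ is binomial with parameters $\rho$ and $\theta^t$. Hence $P_\theta(B_t<\rho\theta_0^n/2)$ is exponentially small, uniformly in $\theta\geq\theta_0$.

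Given the past, $Z_t$ is a shifted binomial variable. Under $P_0$ it involves at least $\rho\theta_0^n/2$ trials, except with exponentially small probability. For each fixed $K$, this and Lemma 2 give
$$P_0(|Z_t|\leq K)=O(\rho^{-1/2}),\qquad P(|Z_t|\leq K)=O(\rho^{-1}).\tag{7}$$

Call a strategy *regular* if it is optimal from time $n+1$ on and behaves as follows at times $1\leq t\leq n$. If $\alpha_{t+1}=0$, it uses $x$. If $\alpha_{t+1}>0$, it uses $x$ when $Z_t>n$ and $y$ when $Z_t<-n$.

**Lemma 3.** *Uniformly over regular strategies $\pi$ for the $\rho$-trial,*
$$R_\rho(\nu,D)=\sum_{t=1}^n\alpha_{t+1}\{Eh^+-E_\pi M_t^+\}+E_\pi L_n+O(\rho^{-5/2}).\tag{8}$$
*Consequently,*
$$R_\rho(\nu,D)=R_\rho(\nu,D_{n+1})+E_\pi L_n+O(\rho^{-5/2}).\tag{9}$$

**Proof.** Let $U_t$ be the optimal expected gain from time $t$ on, given $\mathcal F_t$, relative to using $y$ forever. Let $U_t^x$ and $U_t^y$ be the conditional expectations of $U_{t+1}$ after the two possible allocations. Then
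$$U_t=\max\{\alpha_{t+1}M_t+U_t^x,\ U_t^y\},$$
and $\Gamma_t=U_t^x-U_t^y\geq0$ is the value of $\Gamma$ at the current state.

The quantity $U_t-\alpha_{t+1}M_t^+$ lies between $U_t^y$ and $U_t^x$. It equals $U_t^x$ if $\alpha_{t+1}M_t\geq0$, and it equals $U_t^y$ if $\alpha_{t+1}M_t\leq-\Gamma_t$. Hence
$$\varepsilon_t=U_t-\alpha_{t+1}M_t^+-E_\pi(U_{t+1}\mid\mathcal F_t)$$
satisfies $|\varepsilon_t|\leq\Gamma_t$. For $t\leq n$ it vanishes if $\alpha_{t+1}=0$.

Suppose that $t\leq n$ and $\alpha_{t+1}>0$, and put $K=n+|\gamma|+1$. On the event $B_t\geq\rho\theta_0^n/2$, Theorem 1 gives $\Gamma_t=O(\rho^{-3/2})$, whatever the posterior. If also $|Z_t|>K$, Lemma 2 shows that, for large $\rho$, $M_t$ has the sign of $Z_t$ and $\alpha_{t+1}|M_t|>\Gamma_t$. Regularity then gives $\varepsilon_t=0$.

On the event $B_t<\rho\theta_0^n/2$, use $\Gamma_t\leq A_0E(h^+\mid\mathcal F_t)$, which follows from (1). This event contributes at most $A_0\int h^+P_\theta(B_t<\rho\theta_0^n/2)\,d\nu$ to $E|\varepsilon_t|$, an exponentially small amount. By (7), therefore, $E|\varepsilon_t|=O(\rho^{-3/2}\rho^{-1})$.

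Sum over $t\leq n$ and use $EU_1=A_0Eh^+-R_\rho$ and $EU_{n+1}=A_nEh^+-E_\pi L_n$. This proves (8). Subtracting (8) for $D_{n+1}$, with the same first $n$ allocations, gives (9). □

Let $\sigma_\rho$ be the regular strategy for the $\rho$-trial that uses $x$ at time $t\leq n$ exactly when $\alpha_{t+1}=0$ or $Z_t>0$. Let $\sigma_r'$ be the strategy for the $(r+1)$-trial that follows $\sigma_r$ up to time $n$, ignoring one initial patient, and then continues optimally. One patient changes the score by at most $n$, so $\sigma_r'$ is regular too.

**Lemma 4.** *For $1\leq t\leq n$, as $r\to\infty$,*
$$r^2\big(E_{\sigma_r'}M_t^+-E_{\sigma_r}M_t^+\big)=
\begin{cases}
g(\theta_0)\,k^2\,T((r+1)\theta_0-\gamma)+o(1),&t=1,\\[1mm]
g(\theta_0)\,\dfrac{\theta_0}{2(1-\theta_0^t)}+o(1),&t\geq2.
\end{cases}$$

**Proof.** Let $N_t$, $Z_t$, $B_t$ and $\mathcal F_t$ refer to $\sigma_r$. By time $t$, the ignored patient has supplied $\tau\leq t$ trials with score $\zeta$. Under $P_0$, the pair $(\tau,\zeta)$ is independent of $\mathcal F_t$. Wald's identities give
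$$E_0\zeta=0,\qquad E_0\zeta^2=vm_t,\qquad m_t=E_0\tau=1+\theta_0+\cdots+\theta_0^{t-1}.$$
By (6), the difference of expectations in the lemma is $E_0H_{N_t}(Z_t)$, where
$$H_N(z)=E_0\Psi_{N+\tau}(z+\zeta)^+-\Psi_N(z)^+.$$

Likelihood ratios have mean one, so $E_0\Psi_{N+\tau}(z+\zeta)=\Psi_N(z)$. By Lemma 2, for large $N$ we therefore have $H_N(z)=0$ when $|z|>|\gamma|+1+t$. Uniformly in the remaining $z$,
$$H_N(z)=\kappa N^{-3/2}\{Q(z+\gamma)+o(1)\},\qquad Q(w)=E_0(w+\zeta)^+-w^+.$$
The function $Q$ is continuous, vanishes outside $[-t,t]$, and has integral $\frac12E_0\zeta^2=vm_t/2$.

Under $P_0$ we have $N_t/r\to m_t$ and $(N_t-N_{t-1})/r\to\theta_0^{t-1}$, and fixed deviations from these limits have exponentially small probability. Together with (7), this gives
$$r^2E_0H_{N_t}(Z_t)=\kappa m_t^{-3/2}\sqrt r\,E_0Q(Z_t+\gamma)+o(1).\tag{10}$$

Given $\mathcal F_{t-1}$, the number $N_t$ is known, and $Z_t$ is a shifted binomial variable on the lattice $\mathbb Z-\theta_0N_t$. Let $\varphi$ be the centered normal density with variance $v\theta_0^{t-1}$, and let $\bar Q(w)=\sum_{j\in\mathbb Z}Q(w+j)$. The de Moivre–Laplace local limit theorem, whose error is uniform over the lattice, yields
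$$\sqrt r\,E_0Q(Z_t+\gamma)=E_0\big[\varphi(Z_{t-1}/\sqrt r)\,\bar Q(\gamma-\theta_0N_t)\big]+o(1).\tag{11}$$

If $t=1$, then $Z_0=0$ and $N_1=r$. Here $Q$ is the triangular function on $[\theta_0-1,\theta_0]$ with peak $Q(0)=v$, so $\bar Q(w)=T(\theta_0-w)$. Equations (10) and (11) give the first formula.

Let $t\geq2$, and condition on $\mathcal F_{t-2}$. Then $B_{t-1}$ is binomial, with a number of trials of order $r$ except with exponentially small probability. The score $Z_{t-1}$ is $B_{t-1}$ plus a constant. Also $N_t=N_{t-1}+B_{t-1}+a$, where the indicator $a$ of using $x$ at time $t-1$ is a nondecreasing function of $B_{t-1}$.

Replace $B_{t-1}$ by $B_{t-1}+i$, for a fixed integer $i\geq0$. This changes its law by $O(r^{-1/2})$ in total variation. It changes the factor $\varphi$ by $O(r^{-1/2})$, and it changes $a$ with probability $O(r^{-1/2})$. So in (11), at a cost of $o(1)$, we may replace $\bar Q(\gamma-\theta_0N_t)$ by $\bar Q(\gamma-\theta_0N_t-i\theta_0)$. We may then average over $i=0,\ldots,\ell-1$ for any fixed $\ell$.

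We claim that, uniformly in $w$,
$$\frac1\ell\sum_{i=0}^{\ell-1}\bar Q(w-i\theta_0)\longrightarrow\int Q\qquad(\ell\to\infty).$$
For irrational $\theta_0$ this is Weyl's equidistribution theorem. If $\theta_0$ is rational with reduced denominator $q$, the limit is $q^{-1}\sum_{j\in\mathbb Z}Q(w+j/q)$. In that case $\zeta\in q^{-1}\mathbb Z$, so $Q$ is linear between consecutive points of $q^{-1}\mathbb Z$. The sum therefore equals $\int Q$ for every $w$, which proves the claim.

Finally, $Z_{t-1}$ differs by a bounded amount from a sum of $r$ independent, identically distributed scores with mean zero and variance $vm_{t-1}$. By the central limit theorem, $E_0\varphi(Z_{t-1}/\sqrt r)\to(2\pi vm_t)^{-1/2}$. Let $r\to\infty$ and then $\ell\to\infty$. The expression in (10) tends to
$$\kappa m_t^{-3/2}(2\pi vm_t)^{-1/2}\,\frac{vm_t}2=\frac{k^2g(\theta_0)v}{2m_t}=\frac{g(\theta_0)\theta_0}{2(1-\theta_0^t)}.\qquad\square$$

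We can now prove the main result.

**Theorem 2.** *Suppose that $E(X|\nu)<\infty$ and Condition S holds. For every summable $D$, as $r\to\infty$,*
$$\Delta(\nu,r,D)-\Delta(\nu,r,D_1)=\frac{\Xi_r(\nu,D)}{r^2}+o(r^{-2}),$$
*where*
$$\Xi_r(\nu,D)=g(\theta_0)\left\{\alpha_2k^2\,T\big((r+1)\theta_0-\gamma\big)+\frac{\theta_0}2\sum_{t=2}^\infty\frac{\alpha_{t+1}}{1-\theta_0^t}\right\}.$$

**Proof.** Fix $n$. Apply (8) to $D_{n+1}$ with the strategies $\sigma_r$ and $\sigma_r'$. By (1) and Lemma 4, the theorem holds for $D_{n+1}$.

Let $\pi_1$ and $\pi_2$ be any regular strategies for the $r$-trial and the $(r+1)$-trial, respectively. By (9),
$$\Gamma(\nu,r,D)-\Gamma(\nu,r,D_{n+1})=E_{\pi_1}L_n-E_{\pi_2}L_n+O(r^{-5/2}).\tag{12}$$
We choose the pair in two ways.

First take $\pi_1=\sigma_r$ and $\pi_2=\sigma_r'$. The optimal continuation of $\sigma_r'$ could go on ignoring the extra patient, so $E_{\pi_1}L_n-E_{\pi_2}L_n\geq0$.

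Next take $\pi_2=\sigma_{r+1}$, which is symmetric in the initial patients. Let $\pi_1$ follow the strategy $\tilde\pi_2$ of Lemma 1 up to time $n$ and then continue optimally. The fictitious patient changes the score by at most $n$, so $\pi_1$ is regular. Lemma 1 gives
$$E_{\pi_1}L_n-E_{\pi_2}L_n\leq CA_nJ_r(\nu)/r.$$

Under Condition S, $J_r(\nu)=O(1/r)$. The two choices in (12) thus show that
$$\limsup_{r\to\infty}r^2\,|\Gamma(\nu,r,D)-\Gamma(\nu,r,D_{n+1})|\leq C_\nu A_n,$$
where $C_\nu$ does not depend on $n$. A bound of the same form holds for $\sup_r|\Xi_r(\nu,D)-\Xi_r(\nu,D_{n+1})|$. Since $A_n\to0$, the theorem follows. □

As an illustration, take $k=2$, $g(\theta)=2(1-\theta)$ on $(0,1)$, and $D=(1,\alpha,0,\ldots)$. In the $\rho$-trial,
$$EM_1^+=\frac4{(\rho+1)(\rho+2)}\sum_{j=0}^\rho\Big(j-\frac\rho2\Big)^+.$$
Hence $\Gamma=\alpha/\{(r+1)(r+3)\}$ for even $r$, and $\Gamma=0$ for odd $r$. Theorem 2, with $\gamma=0$, gives $\Xi_r=\alpha$ and $\Xi_r=0$ respectively.

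We turn to the break-even values. Fix $f$ and a nondegenerate prior $\mu$. For real $s\geq0$, put $\nu_s=(s,f)\mu$ and $\eta(s)=E(X|\nu_s)$, assumed finite. The function $\eta$ is continuous. For $s>0$ its derivative is $\operatorname{Cov}_{\nu_s}(h(\theta),\log\theta)>0$.

**Corollary 1.** *Suppose that $\alpha_1>0$ and that $\eta(s_1^*)=k$ for some $s_1^*>0$. For all large $r$, the equation $\Delta(\nu_s,r,D)=0$ has a root. Every root $s^*(r,f)$ satisfies $0\leq s_1^*-s^*(r,f)=O(r^{-3/2})$. If $\nu_{s_1^*}$ satisfies Condition S, then*
$$s^*(r,f)=s_1^*-\frac{\Xi_r(\nu_{s_1^*},D)}{\alpha_1\eta'(s_1^*)\,r^2}+o(r^{-2}).$$

**Proof.** The function $s\mapsto\Delta(\nu_s,r,D)$ is continuous, because the worths of all strategies are equicontinuous in $s$. By Theorem 1, it is nonnegative at $s_1^*$, and it is negative at $0$ when $r$ is large. So a root exists. Every root $s^*$ satisfies
$$\alpha_1\{k-\eta(s^*)\}=\Gamma(\nu_{s^*},r,D).\tag{13}$$
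The bound of Theorem 1 is uniform in the prior, so $0\leq s_1^*-s^*=O(r^{-3/2})$.

Now assume Condition S, and let $\rho\in\{r,r+1\}$. On $[\theta_0/2,1)$, the density of $\nu_{s^*}$ relative to $\nu_{s_1^*}$ is uniformly $1+O(r^{-3/2})$. Take an optimal strategy for either prior. Modify it to use $y$ forever if the fraction surviving period 1 is below $3\theta_0/4$. By (3), the modification adds an exponentially small expected loss, and it makes the expected loss for $\theta<\theta_0/2$ exponentially small.

Thus each of $R_\rho(\nu_{s^*},D)$ and $R_\rho(\nu_{s_1^*},D)$ is at most $1+O(r^{-3/2})$ times the other, plus an exponentially small term. The second is $O(1/r)$ by (2), so they differ by $O(r^{-5/2})$. We may therefore replace $\nu_{s^*}$ by $\nu_{s_1^*}$ on the right of (13), with error $O(r^{-5/2})$. Apply Theorem 2 and expand $\eta$ at $s_1^*$. □

For a beta prior with parameters $a$ and $b$, where $b+f>1$, the constants are
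$$s_1^*=(k-1)(b+f-1)-a,\qquad\eta'(s_1^*)=\frac1{b+f-1},\qquad\gamma=0.$$

The expansion also shows how break-even values vary with the horizon and with the size of the bank.

**Corollary 2.** *Assume all the hypotheses of Corollary 1, including Condition S, and let $g$ and $\gamma$ refer to $\nu_{s_1^*}$.*

*(i) If $D=(1,\alpha,\alpha^2,\ldots)$ with $0<\alpha<1$, then for each fixed $n\geq2$,*
$$\lim_{r\to\infty}r^2\{s_n^*(r,f)-s_{n+1}^*(r,f)\}=\frac{g(\theta_0)\,\theta_0\,\alpha^n}{2\eta'(s_1^*)(1-\theta_0^n)}>0.$$

*(ii) Suppose that $\alpha_2>0$, and exclude the case in which $k=2$ and $\gamma\in\frac14+\frac12\mathbb Z$. Then $s^*(r+1,f)-s^*(r,f)$ is positive for infinitely many $r$ and negative for infinitely many $r$.*

**Proof.** For (i), subtract the expansions for $D_n$ and $D_{n+1}$.

For (ii), put $w_r=(r+1)\theta_0-\gamma$ modulo 1. Corollary 1 gives
$$r^2\{s^*(r+1,f)-s^*(r,f)\}=-c_2\{T(w_r+\theta_0)-T(w_r)\}+o(1)$$
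with $c_2>0$. The sequence $w_r$ is equidistributed on its closure, which is either the circle or a finite set. On this closure the continuous function $T(w+\theta_0)-T(w)$ has mean zero. So it takes both signs, and the assertion follows, unless $T$ is constant there.

On the circle, $T$ takes each value at most twice. Constancy therefore forces $\theta_0=\frac12$ and $w_r\in\{\frac14,\frac34\}$, which is the excluded case. □

Part (i) confirms the horizon monotonicity conjectured by Wang (2002) for each fixed $n$ and all sufficiently large $r$, under the stated hypotheses. It does not settle the conjecture for all $n$ and $r$. Part (ii) shows that the corresponding monotonicity in $r$ fails. In particular, it fails for every beta prior covered by Corollary 1 whenever $\alpha_2>0$.
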